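# Loss-Tolerant Aggregation in Layered Networks Reduces to Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When partial results reach a base station along several unreliable paths, one reading may arrive many times. The usual remedy is an order- and duplicate-insensitive (ODI) sketch. We ask what any other method could achieve. Our model is a polynomial-size layered network with $n$ sensors, complete links between consecutive layers, and one-way $s$-bit broadcasts. Nodes know the topology and run arbitrary programs. Links may fail in any pattern that is independent of the protocol's random bits and leaves every live sensor connected.

We prove that every protocol that is accurate in this model can be simulated, with no added error, by $r$ rounds of sampling, provided the network has at least $2r-1$ layers. In each round, $O(sn^{1/r})$ sensors report in expectation. The simulation uses shared randomness and unbounded computation.

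Two consequences hold for $O(\log n)$-bit readings, with an arbitrarily small constant increase in error. At logarithmic depth, the interactive cost of every query equals its randomized group-testing complexity up to a factor $O(\log^2 n)$. If the answer may refer to an input with an $\epsilon$ fraction of readings changed or added, then any protocol on three or more layers can be replaced by one OR-merged bitmap of $O(s\epsilon^{-1}\log^2 n)$ bits. Without this tolerance, some queries with $s=O(\log n)$ need $\Omega(n^{1/(2r)}/r)$ bits from $r$ rounds of ODI sketches.

## 1 Introduction

Sensor networks protect an aggregate against message loss by sending each partial result to several parents. Traffic monitors face a similar situation when several routers observe the same packet. In both cases the aggregation method cannot control how often an observation contributes. Considine et al. [7] and Nath et al. [16] addressed this with sketches whose value depends only on the set of contributing observations, such as the bitmaps of Flajolet and Martin (FM) [10].

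Hadjieleftheriou, Byers and Kollios [12] extended the approach by substituting FM sketches for the counters of other summaries. Their version of Count-Min is a bitmap merged by OR. Their version of the Quantile Digest depends on the order of merges, and only its error bound is claimed to survive aggregation. They found that the substitution fails for the AMS sketch [2]. They concluded by asking for automatic translations, and for a characterization of the methods that are usable in distributed settings.

The difficulty in such a characterization is that accuracy forces no algebraic structure on a method. A merge may be randomized and non-associative. A node may also use its position in the network, or the identities of the nodes it hears. Arguments that begin from the identity $\sigma(A\cup B)=\sigma(A)\oplus\sigma(B)$ say nothing about these methods.

We give a characterization that covers all of them, for one-way layered networks under worst-case link losses. It applies to arbitrary queries, including approximate and promise queries.

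- **Simulation (Theorem 4).** A loss-tolerant protocol with $s$-bit messages can be simulated in $r$ rounds, each with $O(sn^{1/r})$ expected reports from sensors. The network needs $2r-1$ layers. A sensor's input may be an entire stream.
- **Characterization (Theorem 5).** At logarithmic depth, a query has an interactive loss-tolerant protocol of polylogarithmic cost exactly when polylogarithmically many adaptive one-bit OR aggregates answer it, up to a small change in error.
- **Translation (Section 4).** If the query tolerates changes to an $\epsilon$ fraction of the readings, one round with $O(s/\epsilon)$ reports suffices. For short readings, the OR-merged bitmap used in [12] is therefore a universal format for such queries.
- **Necessity of rounds (Theorem 10).** In general, a non-associative merge can be exponentially more compact than every ODI sketch. Translation with polylogarithmic overhead takes $\Theta(\log n/\log\log n)$ rounds in the worst case.

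The simulation rests on one loss pattern, which surrounds each node's message with many duplicates of the messages of a random pool of nodes. We show that for most nodes, the receiver's view can then be coupled to the view it would have had without that message. Only the exceptions need to report.

## 2 Problem Setting

There are $n\ge2$ sensors, indexed by $\mathbb Z_n$. Sensor $x$ is either *live*, with a reading $a_x$ from a finite set $\Sigma$, or *dead*, written $a_x=\bot$. At least one sensor is live. We identify the input with the set
$$S=\{(x,a_x):x\text{ is live}\}\subseteq U=\mathbb Z_n\times\Sigma .$$
A *query* assigns a set of acceptable answers to every input. Outside a promise, all answers are acceptable. Logarithms are binary unless written $\ln$.

The network has $2d-1$ layers followed by the base station. The odd layers are called *tiers* $1,\dots,d$. Each tier has $n$ nodes indexed by $\mathbb Z_n$, and tier 1 consists of the sensors. Each even layer has $n^3$ *relays*. Every node has a directed link to every node of the next layer, and tier $d$ is linked to the base station.

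**Definition 1** (Protocol). In a protocol of size $s\ge1$, all nodes share a random seed and the layers act in order. A live sensor broadcasts $s$ bits computed from its reading, and a dead sensor is silent. Every other node broadcasts $s$ bits computed from the (sender, message) pairs it hears. The base station computes an answer from what it hears. Each node may use its own arbitrary function, depending on the seed.

Private coins can be included in the seed, so a protocol is deterministic once its seed is fixed.

**Definition 2** (Robustness). A *loss pattern* specifies which links work. It is *admissible* for $S$ if every live sensor has a path of working links to the base station. A protocol is *robust with error $\delta$* if, for every input and every admissible pattern, its answer is acceptable with probability at least $1-\delta$ over the seed.

This model contains mergeable summaries of sets. Take $|\Sigma|=1$, let the sensors stand for the items of a universe, and let the live sensors be the items present. Each node merges the states it hears, and one extra bit indicates that it has none. Thus any summary that is accurate on all polynomial-size directed acyclic graphs of merges gives a robust protocol. No algebraic law is required of the merge.

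### 2.1 Sketches, Tests and Samplers

**Definition 3** (ODI Sketch). An ODI sketch of $L$ bits is a map $\sigma$ on subsets of $U$, with at most $2^L$ values, such that $\sigma(A\cup B)$ is determined by $\sigma(A)$ and $\sigma(B)$. The map may be chosen at random.

A *test* asks whether $S\cap T\ne\emptyset$ for a chosen $T\subseteq U$, as in group testing. It is a one-bit ODI sketch. It is also a robust protocol of size 1, in which each node forwards the OR of what it hears. An *OR bitmap* is a list of tests chosen independently of the input. FM sketches, and arrays of them, are OR bitmaps.

**Definition 4** (Sampler). In each round of a sampler, the base station chooses $V\subseteq U$ using shared randomness and earlier reports. Every live sensor with $(x,a_x)\in V$ then reports its identity and reading.

The base station need only broadcast the earlier reports, since each sensor can recompute $V$ from them. A round capped at $k$ reports is an ODI sketch of $O(k\log|U|)$ bits. Its value is $S\cap V$ if this set has at most $k$ elements, and an overflow symbol otherwise.

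### 2.2 Other Related Work

Nath et al. [16] give a criterion for a given synopsis to be ODI. Agarwal et al. [1] study mergeable summaries in which each observation enters once. Feldman et al. [9] convert deterministic streaming algorithms for total symmetric functions into tree aggregation, and show that the conversion fails for promise problems. Li, Nguyen and Woodruff [15] show that turnstile algorithms that are correct on very long streams can be replaced by linear sketches. Our results are of the same kind, with duplicates in place of deletions. Chen et al. [4] prove communication lower bounds for SUM under crash failures in a different network model.

The closest results assume exact composability. The sampling lemma of Clarkson [5] and Gärtner and Welzl [11] implies that few items change the ODI sketch of a random sample. Iterating such a bound is the sample-and-prune method [14]. Cohen et al. [6] show that once a random base set is added, an ODI sketch depends on a small pool of keys. Our growing samples follow [5, 14], and the added readings in Section 4 follow the base set of [6].

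The new step is Lemma 3, a sampling lemma that needs only a bound on message length. Its proof combines a standard information inequality with an idea from privacy amplification by shuffling [3, 8]. Theorem 10 shows that one cannot obtain our results by first converting the protocol into a small ODI sketch.

## 3 Simulating Robust Protocols

### 3.1 Basics

For distributions $P,Q$ on a finite set, define
$$\beta(P,Q)=\sum_m\big(P(m)-3Q(m)\big)_+ .$$
Let $F$ map subsets of $\mathbb Z_n$ to $\{0,1\}^s$. For $x\notin B$, let $A$ be a uniformly random subset of $B$. Write $\beta_F(B,x)=\beta(P,Q)$, where $P$ is the law of $F(A\cup\{x\})$ and $Q$ is the law of $F(A)$.

**Lemma 1.** *For every $B$, $\ \sum_{x\in B}\beta_F(B\setminus\{x\},x)\le 4s\ln2$.*

*Proof.* Let $A$ be a uniform subset of $B$, and let $\xi_x$ indicate $x\in A$. These bits are independent, so, measuring information in nats,
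$$\sum_{x\in B}I(\xi_x;F(A))\le H(F(A))\le s\ln2 .$$
Fix $x$. Let $P$ and $Q$ be the laws of $F(A)$ given $\xi_x=1$ and $\xi_x=0$. They are the two laws in the definition of $\beta_F(B\setminus\{x\},x)$. Put $\theta_m=P(m)/(P(m)+Q(m))$. Pinsker's inequality, applied to the posterior of $\xi_x$, gives
$$I(\xi_x;F(A))\ge\frac14\sum_m\big(P(m)+Q(m)\big)(2\theta_m-1)^2 .$$
Since $(2\theta-1)^2-(4\theta-3)=4(1-\theta)^2$, we have $(2\theta-1)^2\ge(4\theta-3)_+$. Also $(P(m)+Q(m))(4\theta_m-3)=P(m)-3Q(m)$. Hence $I(\xi_x;F(A))\ge\beta(P,Q)/4$. Summing over $x$ proves the lemma. $\square$

Lemma 1 would be false with the total variation distance $d_{TV}$ in place of $\beta$, as the majority function shows. The next lemma closes this gap by hiding one draw among many.

**Lemma 2.** *Let $Q=Q_1\times\dots\times Q_M$. Obtain $\bar P$ by choosing $j$ uniformly and replacing the factor $Q_j$ by $P_j$. Then*
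$$d_{TV}(\bar P,Q)\le\frac1M\sum_{j=1}^M\beta(P_j,Q_j)+\frac1{\sqrt M}.$$

*Proof.* On the support of $Q_j$, put $g_j=\min(P_j,3Q_j)/Q_j$. Then $0\le g_j\le3$, and $g_j$ has mean $1-\beta(P_j,Q_j)$ under $Q_j$. Let $g(m_1,\dots,m_M)=\frac1M\sum_jg_j(m_j)$. We have $\bar P\ge gQ$ on the support of $Q$, so
$$d_{TV}(\bar P,Q)\le\mathbb E_Q(1-g)_+\le(1-\mathbb E_Qg)+\tfrac12\,\mathbb E_Q|g-\mathbb E_Qg| .$$
Under $Q$, the $g_j$ are independent with variance at most $9/4$. The last term is therefore at most $3/(4\sqrt M)$. $\square$

### 3.2 Hiding a Message Among Duplicates

We now define a random loss pattern between two consecutive tiers, called a *stage*. Put $M=n^2$ and divide the relays into $n$ blocks of size $M$, indexed by $\mathbb Z_n$. Let $X$ be the set of live sensors. Given rates $q_x\in[0,1]$, make the following choices independently.

1. Choose a *pool* $B\subseteq\mathbb Z_n$ that contains each $x$ independently with probability $q_x$. Choose a uniform shift $h\in\mathbb Z_n$.
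2. Each relay hears its own uniformly random subset of the pool nodes of the earlier tier.
3. For each $x\in X\cup B$, one uniformly chosen relay of block $x+h$ also hears node $x$ of the earlier tier. We say that $x$ is *inserted*.
4. Node $x$ of the later tier hears exactly the relays of block $x+h$.

All other links of the stage fail. For every $x\in X$, node $x$ has a path to node $x$ of the next tier. The random shift prevents a relay from knowing which node it serves.

Fix the seed and the messages $y_x$ of the earlier tier, writing $y_x=\bot$ for a silent sensor. Given $B$ and $h$, the messages of the later tier are independent, because they use disjoint blocks. For $x\notin B$, let $\nu_x$ be the law of the later message at $x$ if $x$ is not inserted. Let $\nu_{x,y}$ be its law if $x$ is inserted with message $y$. These laws can be computed from $B$, $h$ and the messages of the pool. The same is true of the law of the later message at each $x\in B$. For $x\notin B$, put
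$$\tau_x=d_{TV}(\nu_{x,y_x},\nu_x).$$

**Lemma 3** (Hiding). *For every seed, all messages $(y_x)$ and all rates $(q_x)$,*
$$\mathbb E_{B,h}\sum_{x\notin B}q_x\tau_x\le3.8\,s .$$

*Proof.* Let $F_u(A)$ be the message of relay $u$ when its working incoming links come from the nodes in $A$. The later message at $x$ is a function of the $M$ messages of block $x+h$. Applying a function cannot increase $d_{TV}$, so Lemma 2 gives
$$\tau_x\le\frac1M\sum_{u\in\text{block }x+h}\beta_{F_u}(B,x)+\frac1n .$$
Averaging over $h$ turns the first term into $\bar\beta(B,x)$, the mean of $\beta_{F_u}(B,x)$ over all relays of the stage. The event $x\in B$ is independent of $B\setminus\{x\}$, so
$$q_x\,\mathbb E\big[\mathbf 1_{x\notin B}\,\bar\beta(B,x)\big]\le q_x\,\mathbb E\,\bar\beta(B\setminus\{x\},x)=\mathbb E\big[\mathbf 1_{x\in B}\,\bar\beta(B\setminus\{x\},x)\big].$$
Sum over $x$ and apply Lemma 1 to each relay. The total is at most $4s\ln2+1\le3.8s$. $\square$

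### 3.3 The Sampler: Design and Analysis

**Theorem 4** (Simulation). *Suppose a query has a robust protocol of size $s$ and error $\delta$ on the network with $d$ tiers. For every integer $1\le r\le d$, the query has an $r$-round sampler with error at most $\delta$. On every input, the expected number of reports in each round is at most $4sn^{1/r}$. A report may contain $s$ bits computed from the reading in place of the reading itself.*

*Proof.* Put $K=n^{1/r}$ and $p_\ell=K^{\ell-r}$. For $\ell<r$, place an independent stage between tiers $\ell$ and $\ell+1$, with all rates equal to $p_\ell$. Let all links after tier $r$ work. This pattern is always admissible and is independent of the seed, so the protocol errs on it with probability at most $\delta$. It suffices to fix the seed and produce the messages of tier $r$ with exactly the right joint law.

The sampler maintains a table $Y_\ell(x,a)$, for $x\in\mathbb Z_n$ and $a\in\Sigma\cup\{\bot\}$. This entry is the simulated message of node $x$ of tier $\ell$ under the hypothesis $a_x=a$. Initially, $Y_1(x,a)$ is the message of sensor $x$ on reading $a$, and $Y_1(x,\bot)=\bot$. We call $Y_\ell(x,a_x)$ the *actual* entry.

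In round $\ell$, the sampler draws a fresh pool $B_\ell$ at rate $p_\ell$ and chooses
$$V_\ell=\{(x,a)\in U:\ x\in B_\ell,\ \ Y_\ell(x,a)\ne Y_\ell(x,\bot)\}.$$
This reveals every actual entry of the pool. A sensor that reports supplies its entry, which has $s$ bits. A pool sensor that does not report has actual entry $Y_\ell(x,\bot)$, whether it is live or dead.

If $\ell<r$, the sampler next draws a shift. Treating the pool's actual entries as its messages, it computes the laws of Section 3.2. It then fills the next table, independently for each $x$.

- For $x\in B_\ell$, it draws one value from the law of the later message at $x$ and places it in every entry $Y_{\ell+1}(x,\cdot)$.
- For $x\notin B_\ell$, it draws $Y_{\ell+1}(x,\bot)$ from $\nu_x$. For each $a\in\Sigma$, it then draws $Y_{\ell+1}(x,a)$ conditionally on that value, using a maximal coupling of $\nu_x$ with $\nu_{x,Y_\ell(x,a)}$. The two entries differ with probability equal to the total variation distance between these laws.

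*Correctness.* Condition on the history, the pool and the shift. The new actual entries are independent. The entry at a pool node has the correct law by construction. Outside the pool, the entry has law $\nu_x$ if $x$ is dead, and law $\nu_{x,Y_\ell(x,a_x)}$ if $x$ is live. This is exactly the transition of a stage. By induction, the actual entries of $Y_\ell$ are distributed as the messages of tier $\ell$. Since $p_r=1$, the last round reveals all of them. The sampler evaluates the remaining layers and returns the base station's answer.

*Cost.* Round 1 has at most $p_1n=K$ expected reports. In round $\ell+1$, no sensor of $B_\ell$ reports. Given the history through the choice of $B_\ell$ and its shift, a live sensor $x\notin B_\ell$ reports with probability $p_{\ell+1}\tau_x$. That pool and shift are independent of $Y_\ell$. Lemma 3, applied to the actual entries of $Y_\ell$, therefore bounds the expected number of reports by $3.8s\,p_{\ell+1}/p_\ell\le4sK$. $\square$

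### 3.4 Characterizing the Computable Queries

An *interactive* protocol makes several sweeps through the network. Before each sweep, the base station may reliably broadcast any information, including the message size for that sweep. Nodes other than the sensors and the base station remember only the seed and these broadcasts. The protocol must be accurate for every sequence of admissible loss patterns, one per sweep, fixed independently of the seed. Its *cost* is the worst-case sum of the message sizes of its sweeps.

For a given query, let $C_\delta$ be the least cost of such a protocol with error $\delta$. Let $T_\delta$ be the least worst-case number of adaptive tests made by a randomized algorithm with error $\delta$.

**Theorem 5** (Characterization). *Let $d\ge\lceil\log n\rceil$. For every query and every $\eta\in(0,1)$, we have $C_\delta\le T_\delta$ and*
$$T_{\delta+\eta}=O\Big(\eta^{-1}C_\delta\log n\,\big(\log n+\min\{C_\delta,\log|\Sigma|\}\big)\Big).$$
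*For $O(\log n)$-bit readings, the second bound is $O(\eta^{-1}C_\delta\log^2n)$.*

*Proof.* A test is a sweep of size 1, which proves the first inequality.

For the second, put $r=\lceil\log n\rceil$, so that $n^{1/r}\le2$. In each sweep, use an independent copy of the pattern of Theorem 4. Given the seed and the base station's earlier views, a sweep is a deterministic protocol. The proof of Theorem 4 reproduces the base station's entire view of that sweep, so we can simulate the sweeps in order. This takes at most $rC_\delta$ rounds and at most $8rC_\delta$ expected reports.

To carry out a round with tests, ask whether any reporting sensor remains unidentified. If so, find one by binary search, and read its reading or its table entry one bit at a time. A round with $k$ reports takes at most
$$1+k\big(1+\lceil\log n\rceil+\min\{C_\delta,\lceil\log|\Sigma|\rceil\}\big)$$
tests. Stop if the total exceeds $1/\eta$ times the resulting bound on its expectation. By Markov's inequality, this adds at most $\eta$ to the error. $\square$

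As an example, consider the exact number of live sensors, with $|\Sigma|=1$. Two parties whose sets have union $S$ can answer a test with two bits. From $|S|$ and the sizes of their sets they can decide disjointness, which needs $\Omega(n)$ bits at any constant error below $1/2$ [13]. So at logarithmic depth, COUNT has $C_{1/3}=\Omega(n/\log^2n)$, whatever the node programs and the number of sweeps.

## 4 One-Round Sketches for Approximate Queries

Frequency and quantile queries usually allow an additive error of $\epsilon|S|$. For queries with this kind of tolerance, the base station can invent the pool's readings. It then needs no preliminary rounds to learn them. To *overwrite* a sensor means to make it live and assign it a reading.

### 4.1 A Single Round of Sampling

**Theorem 6.** *Suppose a query has a robust protocol of size $s$ and error $\delta$, with $d\ge2$. Let $m\ge1$ and $\gamma\in(0,1]$. There is a one-round sampler that chooses, independently of the input, a set $B$ of sensors with $\mathbb E|B|\le\gamma m$ and readings for them. For every input with $|S|\le m$:*

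1. *the expected number of reports is at most $4s/\gamma$;*
2. *with probability at least $1-\delta$, the answer is acceptable for the input $S'$ obtained from $S$ by overwriting $B$ with the chosen readings.*

*Proof.* Consider weights $w_{x,a}\ge0$ on $U$ whose sums $w_x=\sum_aw_{x,a}$ satisfy $w_x\le1$ and $\sum_xw_x\le m$. We first define a sampler for each such $w$.

Draw the seed. Independently for each $x$, draw a reading $b_x$ with $\Pr[b_x=a]=w_{x,a}/w_x$, chosen arbitrarily if $w_x=0$. Draw a pool $B$ with rates $q_x=\gamma w_x$, and draw a shift. Let $S'$ be $S$ with each $x\in B$ overwritten by $b_x$. Clearly $\mathbb E|B|\le\gamma m$.

We simulate the protocol on $S'$, with this stage between tiers 1 and 2 and all later links working. The pool's messages are known, so the sampler can construct $Y_2$ as in Theorem 4 without any reports. Its only round uses
$$V=\{(x,a)\in U:\ x\notin B,\ \ Y_2(x,a)\ne Y_2(x,\bot)\}.$$
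Since $S$ and $S'$ agree outside $B$, the reports reveal all actual entries for $S'$. The input $S'$ and the loss pattern are jointly independent of the seed. This proves claim 2 for every $w$.

Let $v_w(x,a)=\Pr[(x,a)\in V]$. The expected number of reports on input $S$ is $\sum_{u\in S}v_w(u)$. Apply Lemma 3 to the messages $y_x=Y_1(x,b_x)$. For $x\notin B$, the reading $b_x$ is independent of the pool's readings, so
$$\sum_{x,a}w_{x,a}\,v_w(x,a)=\mathbb E\sum_{x\notin B}w_x\tau_x\le3.8s/\gamma .$$

Now take any distribution $\mu$ on inputs with $|S|\le m$, and put $w_{x,a}=\Pr_\mu[(x,a)\in S]$. The left side above is then the expected number of reports under $\mu$. So against every $\mu$, some $w$ has cost at most $3.8s/\gamma$. There are finitely many inputs, and the minimax theorem gives a finite mixture of weight vectors with cost at most $4s/\gamma$ on each of them. Drawing $w$ from this mixture, independently of the seed, proves claim 1 and preserves claim 2. $\square$

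### 4.2 Bitmaps and Polling

**Corollary 7** (Translation). *Assume a protocol as in Theorem 6. Let $\epsilon\in(0,1]$ and fix a constant $\eta\in(0,1)$. There is an OR bitmap of $O(s\epsilon^{-1}\log n\log|U|)$ bits with the following guarantee for every input $S$. With probability at least $1-\delta-\eta$, the answer decoded from it is acceptable for an input obtained from $S$ by overwriting at most $\epsilon|S|$ sensors.*

*Proof.* For $c>2$, an FM bitmap of $O(\log n)$ bits gives an estimate $Z$ with $|S|/c\le Z\le c|S|$, except with probability $2/c$ [2]. Take $c=8/\eta$, $\gamma=\epsilon\eta/(8c^2)$ and $k=\lceil16s/(\gamma\eta)\rceil$.

For each $m=1,2,4,\dots,2^{\lceil\log n\rceil}$, draw an independent sampler from Theorem 6, with its set $V$. Add $\lceil e(k+1)\ln(4|U|/\eta)\rceil$ tests, each containing every element of $V$ independently with probability $1/(k+1)$. Suppose $|S\cap V|\le k$. A given test then contains a given element of $V\setminus S$ and is negative with probability at least $1/(e(k+1))$. So, except with probability $\eta/4$, the set $S\cap V$ consists exactly of the elements of $V$ that lie in no negative test.

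The decoder uses the least $m\ge\min(cZ,n)$. Except with probability $\eta/4$, it satisfies $|S|\le m\le2c^2|S|$. In that case, Markov's inequality bounds the probabilities of $|B|>\epsilon|S|$ and of $|S\cap V|>k$ by $\eta/4$ each. Adding these four failure probabilities to $\delta$ proves the claim. $\square$

For summaries of sets, where $|\Sigma|=1$, overwriting only adds items. The bitmap depends only on the set of items, so hosts with overlapping streams can build it locally. The OR of their bitmaps equals the centrally computed "master sketch" of [12].

For small alphabets, even the choice of which sensors report can be made in advance.

**Corollary 8** (Polling). *Suppose all sensors are live, and changing one reading changes $f:\Sigma^n\to\mathbb R$ by at most $1/n$. Suppose a robust protocol of size $s$, with $d\ge2$, estimates $f$ within $\pm\alpha$ with error $\delta$. Let $\epsilon\in(0,1]$ and fix a constant $\eta\in(0,1)$. Then $f$ can be estimated within $\pm(\alpha+\epsilon)$, with error $\delta+\eta$, from the readings of $O(s|\Sigma|/\epsilon)$ sensors chosen non-adaptively.*

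*Proof.* Apply Theorem 6 with $m=n$ and $\gamma=\epsilon\eta/2$. The $|\Sigma|$ inputs in which all readings are equal partition $U$, so $\mathbb E|V|\le4s|\Sigma|/\gamma$. Poll every sensor that occurs in $V$, unless $|V|$ exceeds $2/\eta$ times this bound. That event and the event $|B|>\epsilon n$ each have probability at most $\eta/2$. Finally, $|f(S')-f(S)|\le|B|/n$. $\square$

Conversely, the readings of $q$ preselected live sensors form an OR bitmap of $q\lceil\log|\Sigma|\rceil$ bits. For binary readings and constant slack in accuracy and error, message size and non-adaptive query complexity thus agree up to a constant factor.

## 5 The Necessity of Rounds

Cap each round of Theorem 4 at $4rsn^{1/r}/\eta$ reports. For constant $\eta$, this gives $r$ adaptively chosen ODI sketches of $O(rsn^{1/r}\log|U|)$ bits each, and adds at most $\eta$ to the error. We show that the exponent $1/r$ is optimal up to a factor of two, even if arbitrary ODI sketches are allowed.

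We will use the fact that $\sigma(A)=\sigma(A')$ implies $\sigma(A\cup D)=\sigma(A'\cup D)$. In particular, if $A\subseteq D\subseteq A'$ and $\sigma(A)=\sigma(A')$, then $\sigma(D)=\sigma(A)$. Given sets $A_1,\dots,A_b$, call $i$ *essential* if omitting $A_i$ changes the sketch of their union.

**Lemma 9.** *For an ODI sketch of $L$ bits, at most $L$ indices are essential.*

*Proof.* This is the standard counting argument for cores; compare [6]. Let $I\ne J$ be sets of essential indices, with $i\in I\setminus J$. If $\bigcup_{k\in I}A_k$ and $\bigcup_{k\in J}A_k$ had the same sketch, adding $\bigcup_{k\ne i}A_k$ to both would show that $i$ is not essential. So distinct sets of essential indices give distinct sketch values. $\square$

**Theorem 10.** *For all integers $r\ge1$ and $b\ge2$, there is a Boolean promise query with $n=2b^{2r}$ and $|\Sigma|=1$ such that:*

1. *it has a deterministic robust protocol of size $\lceil\log(n+1)\rceil$ at every depth, given by a commutative and idempotent merge;*
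2. *any randomized algorithm that answers it with probability at least $2/3$ from $r$ adaptively chosen ODI sketches of $L$ bits each has $L\ge b/(6r)$.*

*Proof.* A *cell* is a pair $(j,i)\in\{1,\dots,b\}^2$, with row $j$ and column $i$. Two distinct cells are compared as follows.

- In the same column, the smaller row wins.
- In the same row, the smaller column wins.
- Otherwise, the larger row wins.

An *item* is a sequence of $r$ cells followed by a bit, and there is one sensor for each item. Two items are compared at their first differing position, with the bit 0 beating the bit 1. The promise is that some item of $S$ beats all other items of $S$. The answer is the last bit of this *champion*.

For claim 1, let a merge keep the winner of two items, and reserve one message for "no item." The champion has a path to the base station and survives every merge along it.

For claim 2, note that a cell $c=(j,i)$ beats every cell of
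$$D(c)=\{(k,i'):k<j,\ i'\ne i\}\ \cup\ \{(k,i):k>j\}.$$
Choose cells $c_1,\dots,c_r$ and a bit $z$ uniformly and independently. Let $E_t(c)$ be the set of items that begin with $c_1,\dots,c_{t-1},c$. Put
$$R_t=\bigcup_{u\le t}\ \bigcup_{c\in D(c_u)}E_u(c),\qquad S=R_r\cup\{(c_1,\dots,c_r,z)\}.$$
The last item displayed is the champion, and $R_t\subseteq S\subseteq R_t\cup E_t(c_t)$ for every $t$.

Fix the algorithm's random bits. Consider an *ideal run*, in which its $t$-th sketch $\sigma_t$ is evaluated on $R_t$. In this run $\sigma_t$ depends only on $c_1,\dots,c_{t-1}$, and the answer does not depend on $z$. Write $c_t=(j,i)$, and call round $t$ *bad* if one of the following holds for $\sigma_t$.

- (a) The index $i$ is essential among the sets $G_{i'}=\bigcup_{k<j}E_t(k,i')$, for $1\le i'\le b$.
- (b) The index $j$ is essential among the sets $E_t(k,i)$, for $1\le k\le b$.

The first family does not depend on $i$, and the second does not depend on $j$. By Lemma 9, round $t$ is bad with probability at most $2L/b$.

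Suppose it is not bad. The set $R_t$ contains $G_{i'}$ for all $i'\ne i$, so adding $G_i$ does not change its sketch. The set $R_t\cup G_i$ contains $E_t(k,i)$ for all $k\ne j$, so adding $E_t(c_t)$ does not change the sketch either. Since $S$ lies between $R_t$ and $R_t\cup G_i\cup E_t(c_t)$, we get $\sigma_t(S)=\sigma_t(R_t)$.

If no round is bad, the real run therefore equals the ideal run. This event is independent of $z$ and has probability at least $1-2rL/b$. On it, the answer is correct with probability at most $1/2$. The overall success probability is at most $1/2+rL/b$, which proves claim 2. $\square$

With $r=\lceil\log n/\log\log n\rceil$, the overhead of our translation is polylogarithmic for short readings. By Theorem 10, no general translation achieves this with $o(\log n/\log\log n)$ rounds.

## 6 Discussion

**The network model.** Some restriction on feedback is necessary. If the working links were fixed and bidirectional, the nodes could build a spanning tree and compute COUNT with $O(\log n)$-bit messages. Our proofs also use dense layers and correlated losses. We make no claim about protocols designed for one sparse topology or for independent losses. For a summary that is meant to work under arbitrary multi-path routing, these restrictions cost nothing, since our network is one of the routings it must handle.

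**Trees with duplicated data.** Suppose a summary's operations are deterministic given a shared seed, and it is accurate on every merge tree with repeated items. Unfolding our network into a tree shows that it is robust, so our results apply. This argument does not cover summaries that use fresh private coins and are guaranteed only on trees.

**Efficiency.** The translations bound communication, and we do not bound their running time. The sampler computes exact message distributions, and Theorem 6 also solves a minimax problem.

## 7 Conclusion

For one-way layered networks of logarithmic depth under worst-case losses, the boundary sought in [12] is set by group testing. A query has an inexpensive interactive robust protocol exactly when few adaptive OR aggregates answer it, up to a small change in error. If it tolerates a small fraction of altered readings, and readings are short, one OR bitmap replaces any single-sweep protocol. It remains open to make the translation efficient, to close the gap between the exponents $1/(2r)$ and $1/r$, and to treat privately randomized summaries on trees.

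## References

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. In *PODS*, 2012.

[2] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. In *STOC*, 1996.

[3] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

[4] B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons. The cost of fault tolerance in multi-party communication complexity. In *PODC*, 2012.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[6] E. Cohen, J. Nelson, T. Sarlós, M. Singhal, and U. Stemmer. One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. In *SODA*, 2026. Revised version, arXiv:2411.06370.

[7] J. Considine, F. Li, G. Kollios, and J. Byers. Approximate aggregation techniques for sensor databases. In *ICDE*, 2004.

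[8] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In *SODA*, 2019.

[9] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On the complexity of processing massive, unordered, distributed data. arXiv:cs/0611108.

[10] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 31(2), 1985.

[11] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

[12] M. Hadjieleftheriou, J. W. Byers, and G. Kollios. Robust sketching and aggregation of distributed data streams. Technical report, Boston University, 2005.

[13] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4), 1992.

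[14] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. In *SPAA*, 2013.

[15] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

[16] S. Nath, P. B. Gibbons, S. Seshan, and Z. R. Anderson. Synopsis diffusion for robust aggregation in sensor networks. In *SenSys*, 2004.
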